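# An efficiency bound for local scoring rules of any order on spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the efficiency of minimum score estimation in the Fisher–Bingham model on $\mathbb S^p$. Fix a smooth scoring rule that is local of some finite order, homogeneous, orthogonally invariant, and strictly proper over all smooth positive densities. For $p=2,3$, its asymptotic efficiency is at most $(1+o(1))p/(8\kappa^2)$ along a sequence of parameters with concentration $\kappa\to\infty$. The Hyvärinen scoring rule attains this value. The bound holds for $p\ge4$ under a weak curvature condition, and for $p=1$ with $3/16$ in place of $p/8$.

*Keywords:* Asymptotic efficiency; Directional statistics; Normalizing constant; Score matching

## 1. Introduction

Let $Z_1,\dots,Z_n$ be a sample from a Fisher–Bingham density $f_\theta=e^\theta/\int e^\theta$ on the unit sphere $\mathbb S^p\subset\mathbb R^{p+1}$, where $\theta(z)=b^\top z+z^\top Az$. The normalizing integral is hard to evaluate. One can avoid it by minimizing $\sum_i S(Z_i,f_\theta)$ for a proper scoring rule $S$ that depends only on $z$ and on finitely many derivatives of $\log f$ at $z$. The price is a loss of efficiency.

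The standard choice is the rule of Hyvärinen (2005), adapted to spheres by Mardia et al. (2016). It belongs to a large family, which includes rules of arbitrarily high order (Ehm and Gneiting, 2012; Parry et al., 2012). Takasu et al. (2018) constructed second-order rules on spheres that are strictly proper, free of the normalizing constant, and orthogonally invariant. Their experiments indicate that some of these improve on the Hyvärinen rule.

In this paper, we ask how far such improvements can go. We consider every smooth local rule with these three properties, of any finite order, where propriety refers to all smooth positive densities. For $p\le3$, each such rule has efficiency $O(\kappa^{-2})$ along a sequence of densities close to the bipolar Watson densities $f_\kappa\propto e^{\kappa z_1^2}$ (Theorem 1). For $p\ge4$ we need a curvature condition, which the smooth invariant rules of Takasu et al. satisfy. A version for one-parameter submodels needs neither this condition nor invariance (Theorem 2). The Hyvärinen rule has efficiency at least of order $\kappa^{-2}$ at all parameters of concentration at most $\kappa$. Near $f_\kappa$, it attains the constant of Theorem 2 for all $p$ and that of Theorem 1 for $p\ge2$ (Theorem 3).

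Several earlier works are related. Score matching is known to be nearly blind to the weights of separated modes (Wenliang et al., 2019). The closest result is the lower bound of Koehler et al. (2023), from whom we take the idea of testing against a smoothed indicator of a cut. Their bound concerns the Hyvärinen rule, in a model enlarged by that indicator. Pabbaraju et al. (2023) and Qin and Risteski (2024) bound the variance of score matching and its variants from above. Nagai and Yano (2026b) characterize efficiency at a given parameter for a class containing the rules of Takasu et al.

To our knowledge, no previous bound covers all local rules of all orders. The difficulty is that a higher-order rule can recognize the valley between two modes and give it exponentially large weight. We impose no growth condition that would prevent this. Instead we show that the valley of one Watson density agrees, to any fixed order, with a mixture of the peaks of rotated ones. Propriety then limits the weight of the valley.

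## 2. Preparation

Integrals are taken with respect to the uniform probability measure. We write $x=z_1$, and $\mathcal F$ for the set of positive $C^\infty$ functions on $\mathbb S^p$. The rotation fields $X_{ij}=z_i\partial_j-z_j\partial_i$, $i<j$, satisfy $|\nabla h|^2=\sum(X_{ij}h)^2$, $\Delta=\sum X_{ij}^2$ and $\int X_{ij}h=0$. Positive constants $c,C$ may change from line to line and never depend on $\kappa$.

First, we specify the rules.

**Assumption 1.** The rule $S:\mathbb S^p\times\mathcal F\to\mathbb R$ has the following properties.

1. *Locality.* For some $m\ge1$, $S(z,f)$ is a $C^2$ function of $z$ and of the derivatives of $f$ at $z$ of orders $0,\dots,m$.
2. *Homogeneity.* $S(z,\lambda f)=S(z,f)$ for all $\lambda>0$.
3. *Strict propriety.* $\int fS(\cdot,g)\ge\int fS(\cdot,f)$ for all $f,g\in\mathcal F$, with equality only if $g/f$ is constant.

We call $S$ *invariant* if $S(Qz,f\circ Q^\top)=S(z,f)$ for every orthogonal matrix $Q$.

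Second, we define efficiency. The Fisher–Bingham parameter space $V$ consists of the polynomials of degree at most two on $\mathbb S^p$, modulo constants. We use the norm $\operatorname{osc}(v)=\max v-\min v$. Let $E_\theta$ and $\|\cdot\|_\theta$ be the expectation and the $L^2$ norm under $f_\theta$. Put

$$\psi_{\theta,v}=-\frac{d}{dt}S(\cdot,f_{\theta+tv})\Big|_{t=0},$$

and define bilinear forms on $V$ by

$$I_\theta(v,w)=\operatorname{Cov}_\theta(v,w),\quad J_\theta(v,w)=\operatorname{Cov}_\theta(\psi_{\theta,v},w),\quad K_\theta(v,w)=\operatorname{Cov}_\theta(\psi_{\theta,v},\psi_{\theta,w}).$$

Propriety gives $E_\theta\psi_{\theta,v}=0$. Differentiating this identity shows that $J_\theta$ is the Hessian of the expected score, so it is symmetric and nonnegative. In a submodel $\theta+U$ on which $J$ is nonsingular, a consistent minimum score estimator has asymptotic covariance $J^{-1}KJ^{-1}$, with the forms restricted to $U$ (Dawid et al., 2016). Maximum likelihood has $I^{-1}$.

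**Definition 1** (*Efficiency*). For a nonzero subspace $U\subset V$, $\operatorname{eff}(\theta;U)$ is the largest $\lambda$ such that $JK^{-1}J\ge\lambda I$, with the forms restricted to $U$. It is zero if $J$ is singular on $U$. We write $\operatorname{eff}(\theta)=\operatorname{eff}(\theta;V)$.

In the nonsingular case, with $v,w$ ranging over $U\setminus\{0\}$,

$$\operatorname{eff}(\theta;U)^{1/2}=\min_w\max_v\operatorname{Corr}_\theta(\psi_{\theta,v},w)=\min_v\max_w\operatorname{Corr}_\theta(\psi_{\theta,v},w),\tag{1}$$

because each term is the least singular value of $K^{-1/2}JI^{-1/2}$.

Third, we record some facts about Watson densities. A scalar subscript $\kappa$ stands for $\theta=\kappa x^2$. Write $y=(z_2,\dots,z_{p+1})^\top$. Under the group $O(1)\times O(p)$, the space $V$ splits into inequivalent irreducible blocks, spanned respectively by

$$x;\qquad x^2;\qquad \text{the }y_j;\qquad \text{the }xy_j;\qquad \text{the }y^\top By\ \text{ with }\operatorname{tr}B=0.$$

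The last block is absent if $p=1$. For invariant $S$, the forms $I_\kappa,J_\kappa,K_\kappa$ are therefore block diagonal, and proportional on each block. So, when $J_\kappa$ is nonsingular,

$$\operatorname{eff}(\kappa x^2)^{1/2}=\min\{\operatorname{Corr}_\kappa(\psi_{\kappa,v},v): v\ne0\text{ lies in one block}\}.\tag{2}$$

Under $f_\kappa$, the variable $\Gamma=\kappa(1-x^2)$ has density proportional to $t^{p/2-1}(1-t/\kappa)^{-1/2}e^{-t}$ on $(0,\kappa)$. It converges, with all moments, to the gamma law of shape $p/2$. Also $|x|=1-\Gamma/(2\kappa)-\Gamma^2/(8\kappa^2)+O(\Gamma^3/\kappa^3)$. Hence

$$f_\kappa\asymp\kappa^{p/2}e^{\kappa(x^2-1)},\qquad \operatorname{sd}_\kappa(x^2)\sim\frac{\sqrt{p/2}}{\kappa},\qquad \operatorname{sd}_\kappa|x|\sim\frac{\sqrt{p/8}}{\kappa}.\tag{3}$$

The limiting variance of $\Gamma^2-(p+2)\Gamma$ is $p(p+2)/2$. Thus there are constants $\alpha_\kappa$ and $\beta_\kappa\to1/2$ such that

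$$\big\||x|-\alpha_\kappa-\beta_\kappa x^2\big\|_\kappa\sim\frac{\sqrt{p(p+2)/2}}{8\kappa^2}.\tag{4}$$

## 3. Efficiency bounds

Our main result concerns the full Fisher–Bingham model. Let $c_p=\max\{p/8,(p+2)/16\}$, so that $c_1=3/16$ and $c_p=p/8$ for $p\ge2$.

**Theorem 1.** *Let $S$ be invariant and satisfy Assumption 1. If $p\ge4$, assume also that*

$$J_\kappa(x^2,x^2)\ge e^{-\kappa/2}\quad\text{for all large }\kappa.\tag{5}$$

*Then*

$$\liminf_{\kappa\to\infty}\ \kappa^2\inf_{|a|\le\kappa^{-4}}\operatorname{eff}(\kappa x^2+ax)\le c_p .$$

For one-parameter submodels, let $\mathcal N_\kappa$ be the set of pairs $(\theta,v)\in V^2$ such that, for some unit vector $\xi$,

$$\operatorname{osc}\{\theta-\kappa(\xi^\top z)^2\}\le\kappa^{-4},\qquad \operatorname{osc}(v-\xi^\top z)\le\kappa^{-4}.$$

**Theorem 2.** *For every $p\ge1$ and every $S$ satisfying Assumption 1,*

$$\limsup_{\kappa\to\infty}\ \kappa^2\inf_{(\theta,v)\in\mathcal N_\kappa}\operatorname{eff}(\theta;\mathbb Rv)\le p/8 .$$

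**Remark 1.** Condition (5) holds for the rules of Takasu et al. (2018) generated by a smooth, strictly concave $\Phi(u)=\varphi(|u|)$. For them, integration by parts gives

$$J_\kappa(x^2,x^2)=E_\kappa\big[-\varphi''(\kappa|\nabla (x^2)|)\,|\nabla (x^2)|^2\big].$$

We have $-\varphi''\ge c$ on some interval in $(0,\infty)$. This interval corresponds to an annulus about a pole, with radii of order $1/\kappa$ and probability of order $\kappa^{-p/2}$. Hence $J_\kappa(x^2,x^2)\ge c\kappa^{-2-p/2}$.

**Remark 2.** Propriety outside the model is essential. Along any great circle, the derivative of $\theta$ solves $(D^2+1)(D^2+4)\theta'=0$. So the derivatives of orders one to four at a single point determine $\theta$. Let $\hat\theta(z,f)$ be the least-squares fit to these derivatives of $\log f$ at $z$, and put $S(z,f)=-\log f_{\hat\theta(z,f)}(z)$. This rule is local, homogeneous and invariant. On the model it equals the logarithmic score, so it is strictly proper there and has efficiency one.

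## 4. Consequences of propriety

In this section, $S$ is invariant and satisfies Assumption 1, and $\kappa$ is large. Put

$$\Lambda_f=S(\cdot,1)-S(\cdot,f),\qquad G(f)=\int f\Lambda_f,$$

and abbreviate $\Lambda_\theta=\Lambda_{f_\theta}$ and $G_\kappa=G(f_\kappa)$. Propriety says that

$$\int f\Lambda_g\le G(f)\qquad(f,g\in\mathcal F).\tag{6}$$

Thus $G$ is sublinear, as in Hendrickson and Buehler (1971). It vanishes on constants and is positive elsewhere.

For a bounded $\nu\ge0$ with $\int\nu>0$, define the Watson mixture

$$T_\kappa\nu(z)=\int k_\kappa(z,\xi)\nu(\xi)\,d\xi,\qquad k_\kappa(z,\xi)=e^{\kappa(\xi^\top z)^2}\Big/\int e^{\kappa x^2}.$$

Applying (6) to each component and using invariance, we get

$$G(T_\kappa\nu)\le G_\kappa\int\nu.\tag{7}$$

We first show that $G_\kappa$ must grow.

**Lemma 1.** $G_\kappa\ge c\kappa^{2/5}$.

*Proof.* The function $g=1+x^2$ is the average over $t\in(0,1)$ of the step functions $s_t=1+1_{\{x^2>t\}}$. Since $G(g)>0$, we can fix $t$ with $\int s_t\Lambda_g>0$.

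Let $w=\kappa^{-2/5}$, and let $\nu$ be the indicator of $\{|x^2-t|\le3w\}$. Then $\int\nu\le Cw$. Note that

$$|\xi_1^2-z_1^2|\le\|\xi\xi^\top-zz^\top\|_{\rm op}=\{1-(\xi^\top z)^2\}^{1/2}.$$

Hence $1-T_\kappa\nu$ on $\{|x^2-t|\le2w\}$, and $T_\kappa\nu$ on $\{|x^2-t|\ge4w\}$, are $O(\kappa^Ce^{-\kappa w^2})$, together with their derivatives up to order $m$. Using cutoffs at scale $w$, we find a smooth $\phi$ with $\|\phi\|_{C^m}\to0$ such that $q=T_\kappa\nu+1+\phi$ equals $2$ on $\{|x^2-t|\le w\}$ and $1$ on $\{|x^2-t|\ge5w\}$. By (7) and the continuity of $S$,

$$G(q)\le G(T_\kappa\nu)+G(1+\phi)\le CwG_\kappa+o(1).$$

Let $q_1$ equal $q$ on $\{x^2\le t\}$ and $2$ elsewhere. Let $q_2$ equal $q$ on $\{x^2\ge t\}$ and $2$ elsewhere. Both lie in $\mathcal F$. Since $\Lambda_f$ vanishes where $f$ is locally constant, locality gives

$$G(q)=G(q_1)+G(q_2)\ge G(q_1)\ge\int q_1\Lambda_g .$$

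The right side tends to $\int s_t\Lambda_g>0$ by bounded convergence. ∎

Next we reproduce the valley of $e^{\kappa x^2}$ by a mixture of only polynomial mass. The mass of $e^{\kappa x^2}$ itself is exponential.

**Lemma 2.** *There are a polynomial $R$ and $c_0>0$ such that $R(s)=e^{s^2}+O(|s|^{m+1})$ as $s\to0$ and, for all large $\kappa$,*

$$R(\sqrt\kappa\,x)=c_0+T_\kappa\nu_\kappa\qquad\text{with }0<\nu_\kappa\le\kappa^C.$$

*Proof.* There is an everywhere positive polynomial $P$ such that $\pi^{-1/2}P(t)e^{-t^2}dt$ has the standard normal moments of orders $0,\dots,m$. Indeed, the attainable moment vectors form a convex cone. If this cone missed the normal moment vector, separation would give a polynomial $u\neq0$ with $\int ue^{-t^2/2}dt\le0$ and $\int uq^2e^{-t^2}dt\ge0$ for all polynomials $q$. Polynomials are dense in $L^2(|u|e^{-t^2}dt)$, so the second property forces $u\ge0$, contradicting the first. By symmetrizing, we take $P$ even.

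Let $W\sim N(0,1/2)$ and $R(s)=EP(s+W)$. Then

$$R(s)=e^{-s^2}\pi^{-1/2}\int e^{2st}P(t)e^{-t^2}dt=e^{-s^2}\{e^{2s^2}+O(|s|^{m+1})\}.$$

Let $\mathcal Q$ be the space of even polynomials of degree at most $\deg P$. For $q\in\mathcal Q$, $s=\sqrt\kappa\,x$ and $Y\sim f_\kappa$,

$$T_\kappa[q(\sqrt\kappa\,\xi_1)](z)=E\,q\big(sY_1+\sqrt{1-s^2/\kappa}\,\sqrt\kappa\,Y_2\big).$$

Odd moments vanish, so the right side is an element of $\mathcal Q$ evaluated at $s$. This defines a linear operator on $\mathcal Q$. We have $Y_1^2\to1$ and $\sqrt\kappa\,Y_2\to W$ with all moments. Hence the operator converges to $q\mapsto Eq(\cdot+W)$, which is unitriangular and so invertible.

It follows that $R(\sqrt\kappa\,x)=T_\kappa[P_\kappa(\sqrt\kappa\,\xi_1)]$ with $P_\kappa\to P$ in $\mathcal Q$. Put $c_0=\frac12\min P$. Then $P_\kappa>c_0$ on $\mathbb R$ for large $\kappa$, and we take $\nu_\kappa=P_\kappa(\sqrt\kappa\,\xi_1)-c_0$. ∎

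Now set

$$\delta=\kappa^{-(m+1)},\qquad \rho=\delta^{m+1}\le\kappa^{-4},\qquad \mathcal B=\{\theta\in V:\operatorname{osc}(\theta-\kappa x^2)\le\rho\}.$$

On $\mathcal B$ we have $f_\theta/f_\kappa=1+O(\rho)$ uniformly. Let $\chi=\sigma(x/\delta)$, where $\sigma:\mathbb R\to[0,1]$ is smooth, vanishes on $(-\infty,-1]$ and equals $1$ on $[1,\infty)$. By (3), $\|\chi-1_{\{x>0\}}\|_\kappa$ is exponentially small.

The key lemma says that $S$ is almost proper on each hemisphere separately.

**Lemma 3.** *There is $C$ such that, with $\eta=\kappa^Ce^{-\kappa}G_\kappa$,*

$$E_\theta[\chi(\Lambda_{\theta'}-\Lambda_\theta)]\le\eta\qquad(\theta,\theta'\in\mathcal B).$$

*The same holds with $1-\chi$ in place of $\chi$.*

*Proof.* Choose representatives of $\theta$ and $\theta'$ within $\rho$ of $\kappa x^2$. Put $f=e^\theta$, $g=e^{\theta'}$ and $h=f+\chi(g-f)$. We claim that

$$\Big|\int\phi\Lambda_q\Big|\le\kappa^CG_\kappa\|\phi\|_{C^m}\tag{8}$$

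for $q\in\{f,g,h\}$ and smooth $\phi$ supported in $\{|x|<2\delta\}$.

Fix a smooth $\zeta$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. On $\{|x|\le4\delta\}$, the derivatives of order $j\le m$ of $q-e^{\kappa x^2}$ are $O(\delta^{m+1-j})$. Those of $e^{\kappa x^2}-R(\sqrt\kappa\,x)$ are $O(\kappa^{(m+1)/2}\delta^{m+1-j})$. Therefore

$$r=\zeta\big(x/(2\delta)\big)\{q-R(\sqrt\kappa\,x)\}$$

satisfies $\|r\|_{C^m}=O(\kappa^{(m+1)/2}\delta)\to0$. The function $\tilde q=T_\kappa\nu_\kappa+c_0+r$ lies in $\mathcal F$ and equals $q$ on $\{|x|\le2\delta\}$.

If $\|\phi\|_{C^m}\le c_0/4$, then locality, (6) and $G(\tilde q)\ge0$ give

$$\pm\int\phi\Lambda_q=\int(\tilde q\pm\phi)\Lambda_{\tilde q}-G(\tilde q)\le G(\tilde q\pm\phi)\le G(T_\kappa\nu_\kappa)+G(c_0+r\pm\phi).$$

The first term on the right is at most $\kappa^CG_\kappa$ by (7). The second is bounded, because $S$ is evaluated there on a fixed compact set of arguments. Since $G_\kappa\ge1$, this proves (8).

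Now write

$$\int f\chi(\Lambda_g-\Lambda_f)=\int f(\Lambda_h-\Lambda_f)+\int f\{\chi\Lambda_g+(1-\chi)\Lambda_f-\Lambda_h\}.$$

The first integral on the right is nonpositive by (6). The expression in braces vanishes for $|x|>\delta$, so we may insert the factor $\zeta(x/\delta)$. Three applications of (8) then bound the second integral by $\kappa^CG_\kappa$. Finally, divide by $\int f\asymp\kappa^{-p/2}e^\kappa$. The proof for $1-\chi$ is the same. ∎

The last lemma explains the constant $p/8$: any estimating function that beats it is correlated with the hemisphere indicator.

**Lemma 4.** *Fix $\gamma>\sqrt{p/8}$. Let $\theta,\theta_0\in\mathcal B$ and $\operatorname{osc}(w-x)\le\rho$. Suppose that $E_\theta\psi=0$ and*

$$\operatorname{Cov}_\theta(\psi,w)\ge(\gamma/\kappa)\,\|\psi\|_\theta\operatorname{sd}_\theta(w).\tag{9}$$

*Then $E_{\theta_0}[\chi\psi]\ge2\kappa^{-2}\|\psi\|_\kappa$, provided $\kappa$ exceeds a threshold depending only on $p,m,\gamma$.*

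*Proof.* Let $\bar x=E_\kappa|x|$. Both $\bar x$ and $\operatorname{sd}_\theta(w)$ tend to $1$. By (3), $\operatorname{sd}_\theta(w-2\bar x\chi)\sim\sqrt{p/8}/\kappa$. The Cauchy–Schwarz inequality gives

$$2\bar xE_\theta[\chi\psi]\ge\big(\gamma-\sqrt{p/8}-o(1)\big)\kappa^{-1}\|\psi\|_\theta .$$

Replacing $E_\theta$ by $E_{\theta_0}$ costs $O(\rho)\|\psi\|_\kappa$. ∎

## 5. Proofs of the bounds

We begin with the shorter argument.

*Proof of Theorem 2.* Suppose the conclusion fails. Since $J\ge0$, there are $\gamma>\sqrt{p/8}$ and arbitrarily large $\kappa$ such that (9) holds with $\psi=\psi_{\theta,v}$ and $w=v$ for all $(\theta,v)\in\mathcal N_\kappa$.

The set $\mathcal N_\kappa$ is orthogonally invariant. The left side of (9) is linear in $S$, and the right side is convex. Hence (9) also holds for the Haar average $\int S(Qz,f\circ Q^\top)\,dQ$, which satisfies Assumption 1. So we may assume that $S$ is invariant.

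Let $\theta^*=\kappa x^2+\rho x/4$, and let $\operatorname{osc}(\theta_0-\kappa x^2)\le\rho^2/4$. Then $\theta^*-\theta_0=\rho v/4$ with $\operatorname{osc}(v-x)\le\rho$. Integrating Lemma 4 along the segment from $\theta_0$ to $\theta^*$ and applying Lemma 3, we get

$$2\kappa^{-2}\|\Lambda_{\theta^*}-\Lambda_{\theta_0}\|_\kappa\le E_{\theta_0}[\chi(\Lambda_{\theta^*}-\Lambda_{\theta_0})]\le\eta .$$

Use this for $\theta_0=\kappa x^2$ and for $\theta_0=(\kappa x^2)\circ Q$, where $Q$ is a rotation within $c\rho^2/\kappa$ of the identity. Since $f_\kappa\ge e^{-\kappa}$, we obtain the unweighted bound

$$\|\Lambda_\kappa\circ Q-\Lambda_\kappa\|_{L^2}\le\kappa^2e^{\kappa/2}\eta .$$

Every rotation is a product of at most $\kappa^C$ such $Q$. Averaging over all rotations gives $\|\Lambda_\kappa-\int\Lambda_\kappa\|_{L^2}\le\kappa^Ce^{-\kappa/2}G_\kappa$. By (6), $\int\Lambda_\kappa\le G(1)=0$. Therefore

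$$G_\kappa\le\int f_\kappa\Big(\Lambda_\kappa-\int\Lambda_\kappa\Big)\le\kappa^Ce^{-\kappa/2}G_\kappa,$$

which is impossible for large $\kappa$. ∎

In the full model, the rule chooses which estimating function detects the mode weights, so we cannot choose the direction $v$ ourselves.

*Proof of Theorem 1.* Let $V_0=\operatorname{span}(x,x^2)$. If the conclusion fails, there is $\gamma>\sqrt{c_p}$ such that $\operatorname{eff}\ge\gamma^2/\kappa^2$ on $\mathcal B\cap V_0$ for all large $\kappa$. Write $\psi_t=\psi_{t,x^2}=\partial_t\Lambda_t$, and put

$$\ell(\kappa)=\int_\kappa^{\kappa+\rho^2}\|\psi_t\|_\kappa\,dt .$$

Choose $\kappa^*\in[\kappa,\kappa+\rho^2]$ that splits this integral into equal halves, and set $\theta_0=\kappa^*x^2$.

*Step 1: a second parameter with almost the same score.* On the compact set $\{\theta\in V_0:\operatorname{osc}(\theta-\theta_0)\le\rho/2\}\subset\mathcal B$, maximize

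$$\Psi(\theta)=E_{\theta_0}[\chi(\Lambda_\theta-\Lambda_{\theta_0})]-\kappa^{-2}\|\Lambda_\theta-\Lambda_{\theta_0}\|_\kappa .$$

This penalization is in the spirit of Ekeland (1974).

At each $\theta$ in the set, (1) provides $v$ with $\operatorname{Corr}_\theta(\psi_{\theta,v},x)\ge\gamma/\kappa$. Averaging $v$ over $O(p)$ preserves the covariance with $x$ and does not increase $\|\psi_{\theta,v}\|_\theta$. So we may take $v\in V_0$. By Lemma 4, the right derivative of $\Psi$ in the direction $v$ is at least $\kappa^{-2}\|\psi_{\theta,v}\|_\kappa>0$.

A maximizer $\theta_1$ therefore lies on the boundary. Since $\Psi(\theta_1)\ge\Psi(\theta_0)=0$, Lemma 3 gives

$$\operatorname{osc}(\theta_1-\theta_0)=\rho/2,\qquad\|\Lambda_{\theta_1}-\Lambda_{\theta_0}\|_\kappa\le\kappa^2\eta.\tag{10}$$

*Step 2: the score hardly depends on the concentration.* Write $\theta_1-\theta_0=ax+bx^2$, so that $|a|+|b|\asymp\rho$. Let $\varepsilon=1$ if $b\ge0$, and $\varepsilon=-1$ otherwise. On at least one of the hemispheres $\{\pm x>0\}$, which we call $H$,

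$$\theta_1-\theta_0=\varepsilon u,\qquad u=|a||x|+|b|x^2 .$$

Let $\chi_H\in\{\chi,1-\chi\}$ be the corresponding cutoff.

Take $t\in[\kappa,\kappa+\rho^2]$. By (2) and (3),

$$\operatorname{Cov}_t(\psi_t,x^2)\ge(\gamma-o(1))\sqrt{p/2}\;\kappa^{-2}\|\psi_t\|_\kappa .$$

Then (4) gives

$$\operatorname{Cov}_t(\psi_t,|x|)\ge\tfrac12\Big(\gamma-\tfrac14\sqrt{p+2}-o(1)\Big)\sqrt{p/2}\;\kappa^{-2}\|\psi_t\|_\kappa .$$

Since $\gamma^2>(p+2)/16$, we conclude that $\operatorname{Cov}_t(\psi_t,u)\ge c\rho\kappa^{-2}\|\psi_t\|_\kappa$.

On $H$ we have $f_{\theta_1}/f_t=\lambda_t(1+\varepsilon u)+O(\rho^2)$, with a constant $\lambda_t=1+O(\rho)$. The functions $\psi_t$, $u$ and $f_t$ are even in $x$, and $E_t\psi_t=0$. Hence

$$\varepsilon E_{\theta_1}[\chi_H\psi_t]=\tfrac12\lambda_t\operatorname{Cov}_t(\psi_t,u)+O(\rho^2)\|\psi_t\|_\kappa\ge c\rho\kappa^{-2}\|\psi_t\|_\kappa .$$

Let $\kappa'=\kappa+\rho^2$ if $\varepsilon=1$, and $\kappa'=\kappa$ otherwise. Integrate over the interval between $\kappa^*$ and $\kappa'$. By Lemma 3 at $\theta_1$ and by (10),

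$$c\rho\kappa^{-2}\ell(\kappa)\le E_{\theta_1}[\chi_H(\Lambda_{\kappa'}-\Lambda_{\theta_0})]\le\eta+2\kappa^2\eta .$$

Thus, for all large $\kappa$,

$$\ell(\kappa)\le\kappa^Ce^{-\kappa}G_\kappa.\tag{11}$$

*Step 3: summation.* Start from a large $\kappa_0$ and put $\kappa_{n+1}=\kappa_n+\rho(\kappa_n)^2$. Then $\kappa_n\to\infty$, and each interval $[j,j+1]$ contains only polynomially many $\kappa_n$. So $\sum_n\kappa_n^Ce^{-c\kappa_n}<\infty$ for all $c,C>0$. Define

$$\omega_n=e^{\kappa_n(x^2-1)/2},\qquad F_n=\omega_n\Lambda_{\kappa_n},\qquad d_n=\omega_{n+1}(\Lambda_{\kappa_{n+1}}-\Lambda_{\kappa_n}).$$

Since $\omega_{n+1}\le\omega_n$, we have pointwise

$$|F_{n+1}|\le|F_n|+|d_n|.\tag{12}$$

By (3), $\|d_n\|_{L^2}\le C\ell(\kappa_n)$ and $G_{\kappa_n}\le\kappa_n^C\|F_n\|_{L^2}$. So (11) and (12) give

$$\|F_{n+1}\|_{L^2}\le(1+\kappa_n^Ce^{-\kappa_n})\|F_n\|_{L^2}.$$

Consequently,

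$$\sup_n\|F_n\|_{L^2}<\infty,\qquad \ell(\kappa_n)+\|d_n\|_{L^2}\le\kappa_n^Ce^{-\kappa_n}.\tag{13}$$

Since $J_t(x^2,x^2)\le\|\psi_t\|_t$, condition (5) would give $\ell(\kappa)\ge c\rho^2e^{-\kappa/2}$. This contradicts (13) and settles the case $p\ge4$.

*Step 4: the case $p\le3$.* Let $X=X_{1j}$ and $v=X(\kappa x^2)=-2\kappa xz_j$. Invariance gives $X\Lambda_\kappa=\psi_{\kappa,v}$, and the remaining rotation fields annihilate $\Lambda_\kappa$. By (2) and integration by parts,

$$(\gamma/\kappa)\|X\Lambda_\kappa\|_\kappa\operatorname{sd}_\kappa(v)\le E_\kappa[vX\Lambda_\kappa]=-E_\kappa[(Xv+v^2)\Lambda_\kappa]\le C\kappa^2\|\Lambda_\kappa\|_\kappa .$$

Here $\operatorname{sd}_\kappa(v)\ge1$. Together with (13) and $|\nabla\omega_n|\le\kappa_n\omega_n$, this yields $\|d_n\|_{H^1}\le\kappa_n^C$.

For $p\le3$, the Sobolev space $H^1$ embeds in $L^6$. By Hölder's inequality,

$$\|d_n\|_{L^4}\le\|d_n\|_{L^2}^{1/4}\|d_n\|_{L^6}^{3/4}\le\kappa_n^Ce^{-\kappa_n/4}.$$

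Thus $\|F_n\|_{L^4}$ is bounded, by (12). Finally, (3) gives

$$G_{\kappa_n}\le C\kappa_n^{p/2}\|F_n\|_{L^4}\|\omega_n\|_{L^{4/3}}\le C\kappa_n^{p/8}\le C\kappa_n^{3/8}.$$

Since $3/8<2/5$, this contradicts Lemma 1. ∎

## 6. Comparison with the Hyvärinen scoring rule

The Hyvärinen rule is $S(z,f)=\Delta\log f+\frac12|\nabla\log f|^2$. It shows that our bounds are sharp, except possibly for the constant $c_1$.

**Theorem 3.** *For the Hyvärinen rule and every $p\ge1$:*

*(a) Both $\kappa^2\operatorname{eff}(\theta)$ and $\kappa^2\operatorname{eff}(\theta;\mathbb Rv)$ tend to $p/8$, uniformly over $(\theta,v)\in\mathcal N_\kappa$.*

*(b) There is $c>0$, depending only on $p$, such that $\operatorname{eff}(\theta;U)\ge c(1+\operatorname{osc}\theta)^{-2}$ for all $\theta$ and $U$.*

*Proof.* (a) Here $\psi_{\theta,v}=-\Delta v-\nabla\theta\cdot\nabla v$. At $\theta=\kappa x^2$,

$$\psi_{\kappa,x}=x(p-2\Gamma),\qquad\psi_{\kappa,x^2}=2(p+1)x^2-2-4x^2\Gamma .$$

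On the other three blocks, $\psi_{\kappa,v}/v$ equals, respectively,

$$p+2\kappa x^2,\qquad 2(p+1)+2\kappa(2x^2-1),\qquad 2(p+1)+4\kappa x^2.$$

The correlation in (2) thus tends to $1$ on every block but the first. On the first, $J_\kappa(x,x)=E_\kappa(1-x^2)\sim p/(2\kappa)$, $K_\kappa(x,x)\to2p$ and $I_\kappa(x,x)\to1$. The squared correlation is therefore asymptotic to $p/(8\kappa^2)$.

These formulas also give $\|\psi_{\kappa,v}\|_\kappa\ge c\operatorname{osc}(v)$ for all $v$. Hence the perturbations allowed in $\mathcal N_\kappa$ change the relevant correlations by $O(\kappa^{-3})$, which proves (a).

(b) Like Koehler et al. (2023) and Pabbaraju et al. (2023), we use a Poincaré inequality restricted to the model. Put $k=1+\operatorname{osc}\theta$, and let $X,X'$ range over the rotation fields. The adjoint of $X$ in $L^2(f_\theta)$ is $X^*h=-Xh-hX\theta$. Integration by parts gives $\|X^*h\|_\theta^2=\|Xh\|_\theta^2-E_\theta[h^2X^2\theta]$, so

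$$\|X^*h\|_\theta\le\|Xh\|_\theta+M\|h\|_\theta,\qquad M=C\sqrt k .$$

Let $h$ be a polynomial of degree at most two, and put $a_j=\|X^jh\|_\theta$. Then $a_j^2\le a_{j-1}(a_{j+1}+Ma_j)$. If $a_1>(4M+3)a_0$, all the ratios $a_1/a_0,\dots,a_5/a_4$ exceed $3$. This contradicts the identity $X^5h=-5X^3h-4Xh$. Hence

$$\|Xh\|_\theta\le C\sqrt k\,\|h\|_\theta.\tag{14}$$

We have $\psi_{\theta,v}=\sum X^*Xv$ and $J_\theta(v,v)=\sum\|Xv\|_\theta^2$. Therefore $K_\theta(v,v)\le CkJ_\theta(v,v)$.

Next, place any two points $z,z'$ at angles $\pm t$ on a great circle. The odd part $g$ of $v$ on this circle is a combination of $\sin t$ and $\sin2t$. Both functions satisfy

$$(1+2\cos^2t)\,g=3\sin t\cos t\;g'-\sin^2t\;g''.$$

Thus $|v(z)-v(z')|=2|g(t)|\le C\{D(z)+D(z')\}$, where $D=\sum|Xv|+\sum|X'Xv|$. Square this, average over independent $z,z'\sim f_\theta$, and apply (14). The result is $I_\theta(v,v)\le CkJ_\theta(v,v)$.

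So $\operatorname{Corr}_\theta(\psi_{\theta,v},v)\ge c/k$ for every $v\ne0$, and (1) proves (b). ∎

**Remark 3.** The bounds concern a rule that is fixed as $\kappa$ grows. They do not apply to nonlocal rules, or to estimating equations that do not come from a proper rule, such as general Stein estimators (Nagai and Yano, 2026a). We do not know whether (5) can be removed for $p\ge4$, or whether $c_1$ can be lowered to $1/8$.
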